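# Finite Termination and Sharp Accelerated Rates for the Memory Gradient Projection Method under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory gradient projection method for the split feasibility problem combines an extrapolation with parameter $\theta_k$ and a step size that does not require the operator norm. Qu and Liu proved its convergence under a summability condition on the extrapolation. We strengthen their conclusion for problems satisfying Slater's condition, keeping a summability condition that theirs implies. Let $\nu\in(0,1]$ be the Slater margin at the limit and $\theta_*=(1-\nu)/(1+\nu)$. When $\theta_k\to\theta<1$, we determine the exact worst-case asymptotic convergence factor: it is $1-\nu^2$ without memory, and it is $\theta$ for $\theta>\theta_*$. If instead $\theta_k$ vanishes infinitely often and is at least some $\theta>\theta_*$ on infinitely many sufficiently long stretches, the iterates are eventually constant and equal to a solution. The threshold $\theta_*$ is sharp. One explicit rule, which uses no constants of the problem, gives finite termination on every problem satisfying Slater's condition. The results hold in Hilbert spaces, and the upper bounds and finite termination extend to the relaxed method under a strict feasibility condition. They are asymptotic and do not bound the termination index.

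## 1. Introduction

The split feasibility problem (SFP) is due to Censor and Elfving [1]. Let $C\subset H_1$ and $Q\subset H_2$ be closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The problem is to find
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

In image reconstruction, $C$ may consist of the nonnegative images, $A$ models the measurements, and $Q$ contains the data vectors within a given tolerance of the observed one. If the measurement error is strictly smaller than the tolerance, then *Slater's condition* holds:
$$Az\in\operatorname{int}Q\quad\text{for some }z\in C. \tag{2}$$
The set $C$ need not have interior points. Exact equations, for which $Q$ is a singleton, do not satisfy (2).

Byrne's CQ algorithm [2] solves (1) by projected gradient steps, and Yang [3] replaced its projections by projections onto halfspaces. López et al. [4] used a step size of Polyak type that needs no estimate of $\|A\|$. Qu and Liu [5] added the memory term $\theta_k(x^k-x^{k-1})$, in the manner of the inertial method of Alvarez and Attouch [6]. Their main result [5, Theorem 7] says that the iterates converge, in Euclidean spaces, if (1) is consistent and
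$$0\le\theta_k\le\theta<1,\qquad \sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty. \tag{3}$$
It gives no rate, and it does not show any gain from the memory term.

Linear convergence of CQ methods is known under bounded linear regularity [7, 8], also with alternated inertia [9]. The bounds in [7, 8] have the unaccelerated form $1-c\nu^2$, where $\nu$ is the reciprocal of a condition number. Factors of the form $1-c\nu$ are known for Nesterov's method and its restarted versions [10–12], whose steps are governed by the Lipschitz constant of the gradient. We know of no accelerated rate for the step size used in [5].

Finite termination has a separate history. For full-dimensional polyhedra, Motzkin and Schoenberg [13] obtained it by reflections, and Goffin [14] by relaxation parameters above a threshold depending on a condition measure. For general convex constraints with a Slater point, the methods of [15–17] obtain it by adding a prescribed overrelaxation to the step, which pushes the iterate past the violated constraint.

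This paper shows that under (2) the memory term alone produces both effects, with no change to the iteration of [5]. Let $\nu$ be the margin defined in (15), and let $\theta_*=(1-\nu)/(1+\nu)$. Under (2) and the summability condition (S) below, which follows from (3), we prove the following.

1. For $\theta_k\to\theta<1$, the worst-case asymptotic factor is the explicit number $R(\theta,\nu)$ in (9). A suitable $\theta$ lowers it from $1-\nu^2$ to any number above $\theta_*$. For $\nu<1$, this goes below Nesterov's factor $1-\nu$.
2. If the memory is erased infinitely often and is held above $\theta_*$, by a fixed amount, on infinitely many sufficiently long stretches, the method terminates finitely. The threshold $\theta_*$ cannot be lowered.
3. An explicit choice of $\theta_k$ enforces (S) and terminates finitely whenever (2) holds. It uses neither $\|A\|$, nor $\nu$, nor a Slater point.

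The proof compares the method with a scalar recurrence. That recurrence and its critical damping are familiar from Nesterov's method on quadratics [11], and the Riccati substitution we apply to it is classical. Studying the direction from which the iterates approach their limit goes back to [13, 14]. The new ingredient is Lemma 4, which reduces the behavior on arbitrary convex sets to this recurrence.

Section 2 contains the lemmas. Section 3 proves the main theorem and its sharpness. Section 4 treats the relaxed algorithm, and Section 5 concludes.

## 2. Preliminaries

Throughout, the solution set $\Gamma$ of (1) is nonempty. To exclude trivial cases, we assume $A\ne0$ and $Q\ne H_2$. We write $P_\Omega$ for the metric projection onto a nonempty closed convex set $\Omega$.

**Lemma 1** (see [18]).

1. *$P_\Omega$ is nonexpansive, and $\langle x-P_\Omega x,z-P_\Omega x\rangle\le0$ for all $x$ and all $z\in\Omega$.*
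2. *If $\|x^k-z\|$ converges for every $z\in\Gamma$, and every weak sequential cluster point of $\{x^k\}$ lies in $\Gamma$, then $\{x^k\}$ converges weakly to a point of $\Gamma$.*

Given points $x^k$ and parameters $\theta_k\in[0,1]$, put
$$d^k=x^k-x^{k-1},\qquad y^k=x^k+\theta_kd^k,\qquad \Pi_{i,k}=\prod_{j=i}^{k-1}\theta_j,\qquad \gamma_i=\sum_{k\ge i}\Pi_{i,k},$$
with $\Pi_{i,i}=1$. We will use the implication
$$a_{k+1}\le\theta_ka_k+b_k\ \ (k\ge i)\quad\Longrightarrow\quad a_k\le\Pi_{i,k}a_i+\sum_{j=i}^{k-1}\Pi_{j+1,k}b_j\ \ (k\ge i). \tag{4}$$
Our summability condition is
$$\gamma_k<\infty\ \text{ for all }k,\qquad \sum_k\gamma_{k+1}\theta_k\|d^k\|^2<\infty. \tag{S}$$
Condition (3) implies (S), because it gives $\gamma_k\le1/(1-\theta)$. Unlike (3), condition (S) permits $\theta_k=1$. The weights $\gamma_k$ are taken from Attouch and Cabot [19], and the next two lemmas follow standard arguments [6, 19].

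**Lemma 2.** *Let all $\gamma_k$ be finite, and let $\varphi_k,\delta_k,E_k\ge0$ satisfy*
$$\varphi_{k+1}-\varphi_k+E_k\le\theta_k(\varphi_k-\varphi_{k-1})+\delta_k,\qquad \sum_k\gamma_{k+1}\delta_k<\infty.$$
*Then $\{\varphi_k\}$ converges and $\sum_k\gamma_{k+1}E_k<\infty$.*

*Proof.* By (4),
$$\varphi_k-\varphi_{k-1}+\sum_{j<k}\Pi_{j+1,k}E_j\le\Pi_{1,k}|\varphi_1-\varphi_0|+\sum_{j<k}\Pi_{j+1,k}\delta_j.$$
The right side is summable in $k$. Thus $\{\varphi_k\}$ is nonnegative and has summable positive increments, so it converges. Summing the inequality over $k$ gives the second assertion. ∎

Both algorithms below have the following form, with closed convex sets $C_k\supset C$ and $Q_k\supset Q$:
$$r^k=(I-P_{Q_k})Ay^k,\qquad s^k=-\lambda_kA^*r^k,\qquad x^{k+1}=P_{C_k}(y^k+s^k). \tag{5}$$
Here
$$\lambda_k=\frac{\|r^k\|^2}{\|A^*r^k\|^2}\ \text{ if }r^k\ne0,\qquad \lambda_k=0\ \text{ otherwise}. \tag{6}$$
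For $z\in\Gamma$, Lemma 1 gives
$$\langle A^*r^k,y^k-z\rangle\ge\|r^k\|^2. \tag{7}$$
Hence (6) is well defined, and $\lambda_k\ge\|A\|^{-2}$ when $r^k\ne0$. Put $n^k=y^k+s^k-x^{k+1}$.

**Lemma 3.** *Suppose that (5), (6), and (S) hold. Then $r^k$, $s^k$, $n^k$, and $y^k-x^k$ tend to zero. For every $z\in\Gamma$, the sequence $\|x^k-z\|$ converges and*
$$\sum_k\gamma_{k+1}\big(\langle s^k,z-y^k\rangle+\langle n^k,x^{k+1}-z\rangle\big)<\infty, \tag{8}$$
*where both inner products are nonnegative.*

*Proof.* Let $W_k=\langle s^k,z-y^k\rangle$. By (6) and (7),
$$W_k\ge\lambda_k\|r^k\|^2\ge\max\{\|s^k\|^2,\ \|r^k\|^2/\|A\|^2\}.$$
Lemma 1 gives $\langle n^k,x^{k+1}-z\rangle\ge0$. Expanding the squares, we obtain
$$\|x^{k+1}-z\|^2\le\|y^k-z\|^2-E_k,\qquad E_k=W_k+\|n^k\|^2+2\langle n^k,x^{k+1}-z\rangle.$$
With $\varphi_k=\|x^k-z\|^2$,
$$\|y^k-z\|^2=\varphi_k+\theta_k(\varphi_k-\varphi_{k-1})+\theta_k(1+\theta_k)\|d^k\|^2.$$
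Lemma 2 therefore applies with $\delta_k=2\theta_k\|d^k\|^2$. Since $\gamma_k\ge1$, all the assertions follow. ∎

We next define the constants in our results. For $\nu\in(0,1]$, let $\theta_*=(1-\nu)/(1+\nu)$ and
$$R(\theta,\nu)=\begin{cases}\dfrac{(1-\nu^2)(1+\theta)+\sqrt{(1-\nu^2)\big[(1-\theta)^2-\nu^2(1+\theta)^2\big]}}{2},&0\le\theta\le\theta_*,\\[2mm] \theta,&\theta_*<\theta<1.\end{cases} \tag{9}$$
In the first case, $R$ is the larger characteristic root of the recurrence
$$p_0=1,\qquad p_1=1-\nu^2,\qquad p_{j+1}=(1-\nu^2)\big((1+\theta)p_j-\theta p_{j-1}\big). \tag{10}$$
In that case $(1-\nu^2)(1+\theta)^2\ge4\theta$, so $R\ge2\theta/(1+\theta)$. Hence $R(\theta,\nu)\ge\theta$ in both cases. Also, $R(0,\nu)=1-\nu^2$ and $R(\theta_*,\nu)=1-\nu$.

For $\theta_*<\theta\le1$, let $J=J(\theta,\nu)$ be the least $j\ge1$ such that
$$(1+\theta)p_j<\theta p_{j-1}.$$
If $\nu=1$, then $J=1$. If $\nu<1$, the characteristic roots are nonreal, so $\{p_j\}$ takes a negative value and $J$ is finite. Minimality gives $p_0,\dots,p_{J-1}>0$ and $p_J\ge0$. For $\theta=1$, we have $p_j=\cos^j\phi\,\cos j\phi$ with $\phi=\arcsin\nu$. Thus
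$$J(1,\nu)=\left\lfloor\frac{\pi}{2\arcsin\nu}\right\rfloor.$$

The following lemma is the main tool. Either the steps decay as fast as the product of the memory parameters, or the error is controlled by a scalar Riccati inequality.

**Lemma 4.** *Let $D\subset H_1$ and $F:D\to\mathbb R$, and let all $\gamma_k$ be finite. Let $m_k\ge0$ and $0\le\varepsilon_k\to0$, with $\sum_k\gamma_{k+1}m_k<\infty$. Suppose that, for all $k\ge k_1$, we have $x^{k-1}\in D$ and*

- (A1) $\|d^{k+1}\|\le\theta_k\|d^k\|+m_k$;
- (A2) $\langle y^k-x^{k+1},z-x^{k+1}\rangle\le(F(z)+\varepsilon_k)m_k$ *for all $z\in D$;*
- (A3) $(1+\theta_k)F(x^k)-\theta_kF(x^{k-1})\le m_k$.

*Then $\{x^k\}$ converges in norm to a point $\bar x$. Suppose further that $\nu\in(0,1]$ satisfies*
$$\nu\le\sup\left\{\frac{-F(z)}{\|z-\bar x\|}:z\in D,\ F(z)<0\right\}, \tag{11}$$
*where the quotient is $+\infty$ for $z=\bar x$. Then at least one of the following holds.*

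**(I)** *There are $k_0$ and $K$ such that $\|d^k\|\le K\Pi_{k_0,k}$ for all $k>k_0$.*

**(II)** *There are positive numbers $t_k\ge\|x^k-\bar x\|$ with the following property. For every $b\in(1-\nu^2,1)$, there are numbers $\rho_k$ such that, for all large $k$,*
$$0<\rho_k\le b,\qquad t_{k+1}\le\rho_kt_k,\qquad \rho_k\le b\left(1+\theta_k-\frac{\theta_k}{\rho_{k-1}}\right). \tag{12}$$

*Proof.* **Step 1: a scalar majorant.** Let $h_k=\max\{F(x^k),0\}$. Then
$$(1+\theta_k)h_k-\theta_kh_{k-1}\le m_k.$$
This is trivial if $h_k=0$, and it follows from (A3) otherwise. Define
$$v_{k_1}=\|d^{k_1}\|+h_{k_1-1},\qquad v_{k+1}=\theta_kv_k+m_k.$$
By (A1), $\|d^k\|\le v_k$. Moreover,
$$\sum_{k\ge k_1}v_k=\gamma_{k_1}v_{k_1}+\sum_{k\ge k_1}\gamma_{k+1}m_k<\infty.$$
Hence $x^k\to\bar x$ in norm, and
$$\|x^k-\bar x\|\le t_k:=\sum_{j>k}v_j\to0.$$
Put $e_k=v_{k+1}-h_k$. Then $e_{k_1-1}\ge0$, and induction gives
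$$e_k=\theta_kv_k+m_k-h_k\ge\theta_k(e_{k-1}+h_k)\ge0. \tag{13}$$

Assume from now on that (I) fails. For every $i\ge k_1$ and $K>0$, there is then a $k>i$ with $v_k>K\Pi_{i,k}$. In particular, every $t_k$ is positive. Since $v_{j+1}\ge\theta_jv_j$, we also obtain
$$K\Pi_{i,k}\le v_k\quad\text{for all large }k. \tag{14}$$

**Step 2: the direction of approach.** Fix $z\in D$, and set
$$a_k=\langle d^k,x^k-z\rangle-F(z)v_k.$$
We have $y^k-x^{k+1}=\theta_kd^k-d^{k+1}$ and $\theta_k\|d^k\|\|d^{k+1}\|\le v_{k+1}^2$. Thus (A2) gives
$$a_{k+1}\le\theta_ka_k+v_{k+1}^2+\varepsilon_km_k.$$
Apply (4), using $\Pi_{j+1,k}v_{j+1}\le v_k$ and $\sum_{j=i}^{k-1}\Pi_{j+1,k}m_j\le v_k$. The result is
$$a_k\le\Pi_{i,k}|a_i|+\Big(t_i+\sup_{j\ge i}\varepsilon_j\Big)v_k.$$
Let $\eta>0$. Choosing $i$ large and then using (14), we find that $a_k\le\eta v_k$ for all large $k$. Since $|\langle d^k,x^k-\bar x\rangle|\le t_kv_k$, it follows that
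$$\langle-d^k,z-\bar x\rangle\le(F(z)+2\eta)v_k$$
for all large $k$.

Now $x^k-\bar x=-\sum_{j>k}d^j$. Summing the last inequality shows that the vectors $w^k=(x^k-\bar x)/t_k$ satisfy
$$\|w^k\|\le1,\qquad \limsup_k\langle w^k,z-\bar x\rangle\le F(z)\quad(z\in D).$$

Choose a subsequence along which $h_k/t_k$ tends to its lower limit and $w^k$ converges weakly to some $w$. Then
$$\langle w,z-\bar x\rangle\le F(z)\quad\text{for every }z\in D.$$
Together with (11), this gives $\|w\|\ge\nu$. We may also take $z=x^k$, which gives $h_k/t_k\ge\langle w,w^k\rangle$. Passing to the limit along the subsequence yields
$$\liminf_k h_k/t_k\ge\|w\|^2\ge\nu^2.$$

**Step 3: the Riccati inequality.** Let $b\in(1-\nu^2,1)$. By Step 2, $h_k\ge(1-b)t_k$ for all large $k$. Define $\rho_k=b-e_k/t_k$, so that $\rho_k\le b$. For large $k$,
$$0<t_{k+1}=t_k-e_k-h_k\le\rho_kt_k.$$
Dividing (13) by $t_k$ and using $t_k\le\rho_{k-1}t_{k-1}$, we get
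$$b-\rho_k\ge\theta_k\left(\frac{b-\rho_{k-1}}{\rho_{k-1}}+1-b\right)=\theta_kb\left(\frac1{\rho_{k-1}}-1\right).$$
This proves (12). ∎

## 3. The Memory Gradient Projection Algorithm, Its Rate, and Its Finite Termination

In this section, the projections onto $C$ and $Q$ are assumed to be available.

**Algorithm 5** (Qu and Liu [5]). Choose $x^0,x^1\in H_1$. For $k\ge1$, choose $\theta_k\in[0,1]$ and compute
$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad r^k=(I-P_Q)Ay^k,$$
$$x^{k+1}=P_C\big(y^k-\lambda_kA^*r^k\big),$$
with $\lambda_k$ given by (6).

Let $B(w,\delta)$ denote a closed ball. Under (2), define the *margin* at $\bar x\in\Gamma$ by
$$\nu(\bar x)=\min\left\{1,\ \sup\left\{\frac{\delta}{\|A\|\,\|z-\bar x\|}:z\in C,\ \delta>0,\ B(Az,\delta)\subset Q\right\}\right\}, \tag{15}$$
where the quotient is $+\infty$ for $z=\bar x$.

*Remark 6.* The margin is positive, and it is analogous to Goffin's condition measure [14]. Any Slater point gives a lower bound for it. For example, suppose $C$ is bounded and $B(Az,\delta)\subset Q$ for some $z\in C$. Then
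$$\nu(\bar x)\ge\min\{1,\ \delta/(\|A\|\operatorname{diam}C)\}$$
at every solution.

**Theorem 7.** *Let $\{x^k\}$ be generated by Algorithm 5, and suppose that (S) holds, as it does under (3). Then $\{x^k\}$ converges weakly to some $\bar x\in\Gamma$.*

*If Slater's condition (2) also holds, the convergence is in norm. Put*
$$\nu=\nu(\bar x),\qquad \theta_*=\frac{1-\nu}{1+\nu},\qquad \chi=\limsup_k\|x^k-\bar x\|^{1/k}.$$
*Then the following assertions hold.*

**(a)** *We have $\chi\le\max\{1-\nu^2,\limsup_k\theta_k\}$. If $\theta_k=0$ for infinitely many $k$, then $\chi\le1-\nu^2$.*

**(b)** *If $\theta_k\to\theta<1$, then $\chi\le R(\theta,\nu)$. If, in addition, $\theta>\theta_*$ and $\theta_k=\theta$ for all large $k$, then*
$$\|x^k-\bar x\|=O(\theta^k).$$

**(c)** *Let $\theta_*<\theta\le1$ and $J=J(\theta,\nu)$. Suppose that $\theta_k=0$ for infinitely many $k$, and that*
$$\min\{\theta_{k+1},\dots,\theta_{k+J}\}\ge\theta\quad\text{for infinitely many }k. \tag{16}$$
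*Then $x^k=\bar x$ for all large $k$.*

The first assertion contains [5, Theorem 7] and uses only the standard argument. The new assertions are (a)–(c).

*Proof.* **Step 1: weak convergence.** By Lemma 3, $\operatorname{dist}(Ax^k,Q)\to0$. Also, $x^k\in C$ for $k\ge2$. Every weak sequential cluster point therefore belongs to $\Gamma$, and Lemma 1 gives weak convergence.

**Step 2: the hypotheses of Lemma 4.** Assume (2). Take $D=C$, and use the scaled signed distance
$$F(x)=\frac1{\|A\|}\sup_{\|u\|=1}\Big(\langle u,Ax\rangle-\sup_{w\in Q}\langle u,w\rangle\Big),\qquad x\in H_1.$$
This function is convex, and it is finite because $\emptyset\ne Q\ne H_2$. It satisfies
$$F(x)\le\frac{\operatorname{dist}(Ax,Q)}{\|A\|},\qquad F(z)\le-\frac{\delta}{\|A\|}\ \text{ if }B(Az,\delta)\subset Q. \tag{17}$$

Put $m_k=\lambda_k\|A\|\|r^k\|$. Then
$$\|s^k\|\le m_k,\qquad F(y^k)\le\|r^k\|/\|A\|\le m_k.$$
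If $r^k\ne0$, take $u=r^k/\|r^k\|$ in the definition of $F$. The supremum of $\langle u,\cdot\rangle$ over $Q$ is attained at $P_QAy^k$, so
$$\langle u,Az-Ay^k\rangle\le\|A\|F(z)-\|r^k\|.$$
Consequently,
$$\langle-s^k,z-y^k\rangle\le m_kF(z)\quad\text{for every }z. \tag{18}$$
This inequality also holds when $r^k=0$. Applying (18) and (8) at a Slater point gives $\sum_k\gamma_{k+1}m_k<\infty$.

Let $k\ge3$. Since $x^k=P_Cx^k$, nonexpansiveness gives (A1). For $z\in C$, Lemma 1 and (18) give
$$\langle y^k-x^{k+1},z-x^{k+1}\rangle\le\langle-s^k,z-x^{k+1}\rangle\le\big(F(z)+\|y^k-x^{k+1}\|\big)m_k.$$
This is (A2), because $\|y^k-x^{k+1}\|\to0$ by Lemma 3. Convexity gives
$$(1+\theta_k)F(x^k)-\theta_kF(x^{k-1})\le F(y^k)\le m_k,$$
which is (A3). Finally, (15) and (17) imply (11). Thus $x^k\to\bar x$ in norm, and (I) or (II) holds.

**Step 3: alternative (II) excludes (16).** Let $\theta>\theta_*$, and suppose that (II) and (16) both hold. Let $p_j(b)$ be defined by (10) with $b$ in place of $1-\nu^2$. By continuity, we can choose $b\in(1-\nu^2,1)$ such that
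$$p_0(b),\dots,p_{J-1}(b)>0,\qquad (1+\theta)p_J(b)<\theta p_{J-1}(b).$$
The function $\Phi(\sigma)=b(1+\theta-\theta/\sigma)$ is increasing on $(0,\infty)$. The ratios $\sigma_j=p_{j+1}(b)/p_j(b)$, for $0\le j<J$, satisfy
$$\sigma_0=b,\qquad \sigma_j=\Phi(\sigma_{j-1})\ \ (1\le j<J),\qquad \sigma_{J-1}<\frac{\theta}{1+\theta}.$$
Choose a large $k$ as in (16). Since the $\rho_i$ lie in $(0,1)$, inequality (12) gives
$$\rho_{k+j}\le\Phi(\rho_{k+j-1})\qquad(1\le j\le J).$$
Starting from $\rho_k\le b$, induction yields $0<\rho_{k+j}\le\sigma_j$ for $0\le j<J$. Hence $\rho_{k+J}\le\Phi(\sigma_{J-1})<0$, contradicting (12).

**Step 4: the conclusions.** Under (I), we have $\chi\le\limsup_k\theta_k$. If also $\theta_k=0$ infinitely often, then $\Pi_{k_0,k}=0$ for large $k$, so the sequence is eventually constant. Under (II), we have $\chi\le b$ for every $b\in(1-\nu^2,1)$. These observations prove (a). Together with Step 3, they also prove (c).

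For (b), suppose first that $\theta>\theta_*$. Step 3, applied with a number in $(\theta_*,\theta)$, excludes (II). Alternative (I) then gives both assertions.

Now let $\theta\le\theta_*$. Under (I), we have $\chi\le\theta\le R(\theta,\nu)$. Under (II), fix $b$ and put $\rho=\limsup_k\rho_k$, so that $\chi\le\rho$. If $\rho>0$, taking upper limits in (12) gives
$$\rho^2-b(1+\theta)\rho+b\theta\le0.$$
Thus $\chi$ is at most the larger root of this quadratic, and the same is true if $\rho=0$. Letting $b\downarrow1-\nu^2$ gives $\chi\le R(\theta,\nu)$. ∎

Condition (S) involves the iterates, but the usual safeguard enforces it. Under (2), the safeguard eventually becomes inactive. Fix $\omega>0$ and target values $\bar\theta_k\in[0,1]$, and set
$$\theta_k=\min\left\{\bar\theta_k,\ \frac{\omega}{k^2\|x^k-x^{k-1}\|^2}\right\}, \tag{19}$$
with $\omega/0=+\infty$.

**Corollary 8.** *Run Algorithm 5 with (19). For either of the following choices, the iterates converge weakly to some $\bar x\in\Gamma$. When (2) holds, let $\nu$ and $\theta_*$ be as in Theorem 7.*

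1. *Let $\bar\theta_k=\theta<1$ for all $k$. Under (2), we have $\chi\le R(\theta,\nu)$, and $\|x^k-\bar x\|=O(\theta^k)$ if $\theta>\theta_*$.*
2. *Let $\bar\theta_k=0$ when $k$ is a perfect square, and $\bar\theta_k=\theta\in(0,1]$ otherwise. Under (2), the iterates are eventually constant if $\theta>\theta_*$. In particular, the choice $\theta=1$ terminates finitely on every problem satisfying (2), from every starting pair.*

*Proof.* In both cases $\theta_k\|d^k\|^2\le\omega/k^2$. In the first case, $\gamma_k\le1/(1-\theta)$. In the second, $\gamma_{k+1}\le2\sqrt k+1$. Thus (S) holds.

Under (2), Theorem 7(a) gives $\chi<1$ in both cases. Hence $k\|d^k\|\to0$, and $\theta_k=\bar\theta_k$ for all large $k$. The first assertion now follows from Theorem 7(b). The second follows from Theorem 7(c), because the gaps between squares tend to infinity. Note that $\theta_*<1$ always. ∎

We now show that the constants are sharp.

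**Proposition 9.** *For every $\nu\in(0,1)$, there is a problem in $\mathbb R^2$ that satisfies (2) and has $\nu(0)=\nu$, with the following properties. Every run described below satisfies (S) and converges to $0$.*

1. *For every constant parameter $\theta\in[0,1)$, some run satisfies $\|x^k\|=R(\theta,\nu)^k$.*
2. *For every sequence $\theta_k\in[0,\theta_*]$, the run from $x^0=x^1=(1,0)$ never reaches $\Gamma$.*
3. *Let $\theta_*<\theta\le1$ and $1\le T\le J(\theta,\nu)$. If $T=J(\theta,\nu)$, assume also that $p_T\ne0$. Take $\theta_k=0$ for $k\equiv1\pmod T$ and $\theta_k=\theta$ otherwise. Then the run from $x^0=x^1=(1,0)$ never reaches $\Gamma$.*

*Proof.* Let
$$A=I,\qquad C=\mathbb R\times\{0\},\qquad Q=\{x:\nu x_1+\sqrt{1-\nu^2}\,x_2\le0\}.$$
Then $\Gamma=(-\infty,0]\times\{0\}$ and $\nu(0)=\nu$. For $x^k=(\tau_k,0)$, the algorithm reads
$$\hat\tau_k=\tau_k+\theta_k(\tau_k-\tau_{k-1}),\qquad \tau_{k+1}=\hat\tau_k-\nu^2\max\{\hat\tau_k,0\}.$$

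For (1), take $\tau_k=R(\theta,\nu)^k$ if $\theta\le\theta_*$, and $\tau_k=-\theta^k$ otherwise.

For (2), suppose that $0<(1-\nu)\tau_{k-1}\le\tau_k\le\tau_{k-1}$. Then
$$\tau_k\ge\hat\tau_k\ge\left(1-\frac{\theta_*\nu}{1-\nu}\right)\tau_k=\frac{\tau_k}{1+\nu}.$$
It follows that $(1-\nu)\tau_k\le\tau_{k+1}\le(1-\nu^2)\tau_k$. By induction, $\tau_k$ remains positive and decreases geometrically.

For (3), the definition of $J$ and the assumption on $p_T$ give $1=p_0>p_1>\dots>p_T>0$. The run is therefore
$$\tau_{1+iT+j}=(p_T)^i\,p_j\qquad(i\ge0,\ 0\le j\le T),$$
which is positive.

In all three cases, $\{\gamma_k\}$ is bounded and $\|d^k\|$ decays geometrically, so (S) holds. ∎

*Remark 10.* Parts (2) and (3) show that neither $\theta_*$ nor $J$ can be lowered in Theorem 7(c), except possibly $J$ in the borderline case $p_J=0$. For example, take $\theta=1$ and erase the memory every $T\ge2$ steps. Under (2) and (S), the method terminates if $\nu>\sin(\pi/(2T))$, and it can fail to terminate if $\nu<\sin(\pi/(2T))$.

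*Remark 11.* Slater's condition cannot be replaced by an error bound. In Proposition 9, replace $Q$ by its boundary line. Then $\operatorname{dist}(x,\Gamma)=\nu^{-1}\operatorname{dist}(Ax,Q)$ on $C$, and the iteration on $C$ is linear. For constant $\theta\in(\theta_*,1-\nu^2)$, its factor is $\sqrt{\theta(1-\nu^2)}$, which exceeds both $\theta$ and $1-\nu$.

*Remark 12.* The proof of Theorem 7 uses the step size only through the inequalities
$$\|A\|^{-2}\le\lambda_k\le\|r^k\|^2/\|A^*r^k\|^2\qquad(r^k\ne0).$$
It therefore also covers the inertial CQ algorithm with the fixed step $\|A\|^{-2}$.

## 4. The Relaxed Algorithm, Its Rate, and Its Finite Termination

We turn to constraints given by convex inequalities, and assume the following.

**(H)** $C=\{x:c(x)\le0\}$ and $Q=\{w:q(w)\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and Lipschitz on bounded sets. A subgradient of each function can be computed at every point.

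The Lipschitz assumption is automatic in finite dimensions. It makes the subgradients bounded on bounded sets.

**Algorithm 13** (the relaxed method of [5], with step size (6)). Choose $x^0,x^1\in H_1$. For $k\ge1$, choose $\theta_k\in[0,1]$, $\xi^k\in\partial c(x^k)$, and $\eta^k\in\partial q(Ax^k)$. Set
$$C_k=\{x:c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},$$
$$Q_k=\{w:q(Ax^k)+\langle\eta^k,w-Ax^k\rangle\le0\},$$
and compute $x^{k+1}$ by (5) and (6).

The next result strengthens [5, Theorem 10], read with $\theta<1$ as its proof requires.

**Theorem 14.** *Assume (H) and (S). Then the sequence generated by Algorithm 13 converges weakly to some $\bar x\in\Gamma$.*

*Suppose also that $c(z)<0$ and $q(Az)<0$ for some $z$. Choose $L_1,L_2>0$ such that $\|\xi^k\|\le L_1$ and $\|A^*\eta^k\|\le L_2$ for all large $k$, and put*
$$F(x)=\max\left\{\frac{c(x)}{L_1},\frac{q(Ax)}{L_2}\right\},\qquad \nu=\min\left\{1,\ \sup_{F(z)<0}\frac{-F(z)}{\|z-\bar x\|}\right\}.$$
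*Then $x^k\to\bar x$ in norm, and assertions (a)–(c) of Theorem 7 hold with this $\nu$. Corollary 8 also holds for Algorithm 13, with the strict feasibility condition above in place of (2).*

*Proof.* Since $C_k\supset C$ and $Q_k\supset Q$, Lemma 3 applies. The iterates and the subgradients are bounded, so $L_1$ and $L_2$ exist. Also $d^{k+1}\to0$, and
$$c(x^k)\le\|\xi^k\|\|d^{k+1}\|\to0,$$
$$q(Ax^k)\le\|\eta^k\|\big(\|A(x^k-y^k)\|+\|r^k\|\big)\to0.$$
By weak lower semicontinuity, every weak sequential cluster point lies in $\Gamma$. Lemma 1 gives weak convergence.

Now assume strict feasibility. We verify the hypotheses of Lemma 4 with $D=H_1$. Put
$$f_1=c/L_1,\qquad f_2=(q\circ A)/L_2,\qquad g_1^k=\xi^k/L_1,\qquad g_2^k=A^*\eta^k/L_2,$$
and
$$\ell_{i,k}(x)=f_i(x^k)+\langle g_i^k,x-x^k\rangle\le f_i(x)\qquad(i=1,2).$$
For large $k$, we have $\|g_i^k\|\le1$.

If $r^k\ne0$, the formula for projection onto a halfspace and (6) give
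$$s^k=-\frac{\ell_{2,k}(y^k)}{\|g_2^k\|^2}\,g_2^k.$$
Thus $y^k+s^k$ is always the projection of $y^k$ onto $\{\ell_{2,k}\le0\}$. In turn, $x^{k+1}$ is the projection of that point onto $\{\ell_{1,k}\le0\}$. Hence there are $\alpha_k,\beta_k\ge0$ such that
$$n^k=\alpha_kg_1^k,\qquad s^k=-\beta_kg_2^k,\qquad \alpha_k\ell_{1,k}(x^{k+1})=\beta_k\ell_{2,k}(y^k+s^k)=0.$$
It follows that, for every $z$,
$$\langle n^k,z-x^{k+1}\rangle\le\alpha_kF(z),\qquad \langle-s^k,z-y^k-s^k\rangle\le\beta_kF(z). \tag{20}$$

Let $m_k=\alpha_k+\beta_k$. At a point $z$ with $F(z)<0$, inequalities (20) and (8) give $\sum_k\gamma_{k+1}m_k<\infty$. For large $k$, we have $\|s^k\|+\|n^k\|\le m_k$, which gives (A1). Adding the two inequalities in (20) yields
$$\langle y^k-x^{k+1},z-x^{k+1}\rangle\le m_kF(z)-\langle s^k,n^k\rangle\le\big(F(z)+\|n^k\|\big)m_k.$$
This is (A2).

Since $\ell_{2,k}(y^k+s^k)\le0$ and $\ell_{1,k}(x^{k+1})\le0$, we have $\ell_{i,k}(y^k)\le m_k$ for both values of $i$. Choose $i$ with $f_i(x^k)=F(x^k)$. Then
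$$m_k\ge\ell_{i,k}(y^k)=(1+\theta_k)\ell_{i,k}(x^k)-\theta_k\ell_{i,k}(x^{k-1})\ge(1+\theta_k)F(x^k)-\theta_kF(x^{k-1}),$$
which is (A3). Condition (11) holds by the definition of $\nu$.

Lemma 4 therefore applies. Steps 3 and 4 of the proof of Theorem 7 use only its conclusion, so they give (a)–(c). The proof of Corollary 8 then carries over unchanged. ∎

## 5. Concluding Remarks

Under Slater's condition and (S), the memory term has two provable benefits. A constant parameter just above $(1-\nu)/(1+\nu)$ improves the worst-case asymptotic factor from $1-\nu^2$ to about $1-2\nu$ for small $\nu$. Erasing the memory at sufficiently long intervals then turns convergence into finite termination. The rule in Corollary 8(2), with $\theta=1$, achieves termination without knowledge of the margin.

The results are asymptotic: we have not bounded the constants in the rates or the index of termination. Sharpness is proved for Algorithm 5, and the best constants for Algorithm 13 remain to be determined.
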